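# A Short Proof of PAC-Learning for Markov Models with Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavaldà, Keller, Pineau and Precup learn the topology and parameters of a Markov model with hidden state by growing a probabilistic deterministic finite automaton (PDFA). Their analysis is a sketch resting on the long proof of Clark and Thollard. We give a short, complete proof of their guarantee, with the same sample threshold and merging test. The proof follows a run whose decisions are supplied by the target, so that the data being tested have never been read. The error is then bounded by counting the trajectories that can meet an unfinished part of the model. For a fixed alphabet and up to logarithmic factors, the number of trajectories needed is linear in the number of states, even for Kullback-Leibler error.

## 1 Introduction

Fitting a Hidden Markov Model (HMM) usually means choosing its states by hand and then searching locally for good parameters. Gavaldà et al. (2006), henceforth GKPP, avoid both steps. They approximate the HMM by a PDFA, whose states they discover by comparing empirical distributions of future observations.

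Their main result is the guarantee for this algorithm, given by their Theorems 2 and 3 and the conclusions drawn from them. When the target is a PDFA with well separated states, the algorithm decides correctly, finds frequent transitions early, and produces an accurate model from polynomially many trajectories.

A full proof faces two obstacles. Data used in one test are passed on to later tests, and the data reaching a state depend on how much of the graph has been built. Earlier proofs for related algorithms draw a fresh sample for each decision and classify states and transitions by frequency (Clark and Thollard, 2004; Palmer and Goldberg, 2007). We need neither device. We use two standard inequalities, and no result from automata learning.

## 2 Background

Let $\Sigma$ be a finite nonempty alphabet, let $\#\notin\Sigma$ be an end marker, and put $k=|\Sigma|+1$. A *trajectory* is a string in $\Sigma^*\#$. Its length includes the marker.

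A PDFA has a finite state set $Q$, an initial state $q_0$, a transition function $\tau:Q\times\Sigma\to Q$, and emission distributions $O(q,\cdot)$ on $\Sigma\cup\{\#\}$. In state $q$ it draws $\sigma$ from $O(q,\cdot)$, stops if $\sigma=\#$, and otherwise moves to $\tau(q,\sigma)$. Its *graph* consists of the states and transitions used with positive probability. We write $P_q$ for the distribution of the trajectory emitted from $q$, and $P=P_{q_0}$.

**Definition 1.** A PDFA is *$\mu$-distinguishable*, where $0<\mu\le1$, if $\|P_q-P_{q'}\|_\infty\ge\mu$ whenever $q\ne q'$.

We measure error by Kullback-Leibler divergence (KL) or by total variation distance, which dominates the $L_\infty$ distance. The two inequalities we use are these.

* **Bounded differences** (McDiarmid, 1989). If $F$ is a function of $j$ independent variables, and changing one of them changes $F$ by at most $1/j$, then $\Pr[F\ge EF+x]\le e^{-2jx^2}$ for $x>0$.
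* **Ville's inequality** (Ville, 1939). A nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.

We also use the elementary bound $\sum_{j\ge m}e^{-xj}\le(1+1/x)e^{-xm}$ for $x>0$.

## 3 Approximating HMMs with PDFAs

GKPP justify working with PDFAs by an approximation with $L/\varepsilon^2$ states (their Theorem 1). Keeping the likely prefixes, in place of the likely trajectories, saves a factor $1/\varepsilon$. The later sections do not depend on this.

**Theorem 1.** *Let $0<\varepsilon\le1$. Any distribution on trajectories with expected length $L$ is within $L_\infty$ distance $\varepsilon$ of a PDFA with at most $L/\varepsilon$ states.*

*Proof.* Let $\pi(u)$ be the probability that a trajectory begins with $u\in\Sigma^*$. Since $\sum_u\pi(u)=L$, the tree $U=\{u:\pi(u)\ge\varepsilon\}$ has at most $L/\varepsilon$ nodes. Use them as states, with the true conditional emission probabilities.

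Send all transitions leaving $U$ to one state that can emit $\#$. If $U$ has no such state, add one that emits only $\#$. In that case almost every trajectory has a prefix in $\Sigma^*\setminus U$, so $\varepsilon|U|\le L-1$ and the size bound still holds.

If $w\in U$, the two models agree on $w\#$. Otherwise the shortest prefix of $w$ outside $U$ has the same probability in both, and this is less than $\varepsilon$. So both give $w\#$ a probability in $[0,\varepsilon)$. ∎

## 4 The PAC-learning algorithm

The algorithm receives a confidence parameter $\delta\in(0,1)$, a bound $n$ on the number of states, the distinguishability $\mu$, and independent trajectories drawn from $P$. Put

$$a=\frac\mu4,\qquad r=n|\Sigma|,\qquad \delta'=\frac{\delta\mu}{2(r+2)},\qquad \ell=\ln\frac2{\delta'},\qquad B=\left\lceil\frac{3(1+a)\ell}{a^2}\right\rceil .$$

Thus $B$ is the threshold of GKPP, rounded up to an integer.

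The algorithm maintains a graph of *safe states* and *candidates*, named by strings. Each node $v$ holds a multiset $D_v$ of suffixes, with empirical distribution $\widehat D_v$, and is *large* if $|D_v|\ge B$. Initially there is one safe state, the root, with an edge to a candidate $\sigma$ for each $\sigma\in\Sigma$. All multisets start empty.

**Table 1.** One step of the on-line algorithm

1. Draw a trajectory and add it to the root's multiset.
2. *Walk.* Follow the trajectory from the root until it ends or enters a candidate $v$. In the latter case, add the remaining suffix to $D_v$.
3. While there is a large candidate, take the oldest one, $v$, and make a decision.
   * *Merge.* If $\|\widehat D_v-\widehat D_s\|_\infty\le\mu/2$ for some safe $s$, redirect the edge into $v$ to $s$, add $D_v$ to $D_s$, and delete $v$.
   * *Promote.* Otherwise make $v$ safe. For each $\sigma\in\Sigma$ in turn, create a candidate $v\sigma$, which inherits the multiset $\{y:\sigma y\in D_v\}$.

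In *batch mode*, all trajectories go through lines 1 and 2 before line 3 is run. In on-line mode, a candidate never holds more than $B$ suffixes: it inherits at most $B$, and is decided as soon as it has $B$.

Whenever a suffix comes to a safe state $s$, in a walk, a merge or a promotion, we read its first symbol $\sigma$ and increment a counter $c(s,\sigma)$. Let $c(s)=\sum_\sigma c(s,\sigma)$ and $f(s,\sigma)=c(s,\sigma)/c(s)$. The output $M_t$ after $t\ge1$ steps is the PDFA on the safe states with emissions

$$\widehat O(s,\sigma)=(1-k\gamma)f(s,\sigma)+\gamma,$$

where $0\le\gamma<1/k$ is a smoothing parameter. Edges into the remaining candidates are redirected to safe states by any rule.

GKPP use the notation $D_s$ both for the multiset updated in their pseudocode and for the statistics of all trajectories passing through $s$. We use the former in the tests and the latter, $c$, in the output.

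## 5 Analysis

Let $\varphi(v)$ be the target state reached by the string $v$. A transition $(q,\sigma)$ is *learned* if some safe $s$ has $\varphi(s)=q$ and a $\sigma$-edge to a safe state.

The *rate* of a candidate is the probability that the next walk enters it. A candidate $v=s\sigma$ acquires its suffixes in a sequence of trials. There is one trial for each suffix held by $s$ at its promotion, with nominal success probability $O(\varphi(s),\sigma)$. There is then one for each later walk, with success probability the current rate. Let $\Lambda_v$, the *expected count* of $v$, be the sum of these probabilities so far. Finally, put

$$T(p)=\frac{B}{(1-a)p}.$$

**Theorem 2 (main theorem).** *Let the target be a $\mu$-distinguishable PDFA with at most $n$ states and expected trajectory length at most $L$ from each state. For $\varepsilon\in(0,1)$ put*

$$\alpha=\frac{\varepsilon}{4kL},\qquad m=\left\lceil\frac1{2\alpha^2}\ln\frac{4nk}{\delta\alpha^2}\right\rceil,\qquad N=\frac{3L(rB+nm)}{\varepsilon}\ln\frac1\alpha .$$

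*With probability at least $1-\delta$, all of the following hold in the on-line run, for every $p>0$.*

*(a) Every large node $v$ satisfies $\|\widehat D_v-P_{\varphi(v)}\|_\infty<\mu/4$ at all times. Every decision is correct: $v$ is merged into a safe state $s$ exactly when $\varphi(v)=\varphi(s)$.*

*(b) When a candidate $v$ becomes large, $\big||D_v|-\Lambda_v\big|\le(\mu/4)\Lambda_v$. No candidate spends more than $T(p)$ steps with rate at least $p$.*

*(c) Every transition that ends a prefix of probability at least $p$ is learned within $nT(p)$ steps. If all transitions of the target's graph are of this kind, the graph on the safe states is by then isomorphic to it. In any case, after $t$ steps the candidates have total rate at most $rB/((1-a)t)$.*

*(d) For all $t\ge N$ and $0\le\gamma\le\alpha$, the output $M_t$ is within $\varepsilon$ of $P$ in total variation, and hence in $L_\infty$. If $\gamma=\alpha$, then also $\mathrm{KL}(P\|M_t)\le\varepsilon$.*

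*Part (a) holds with the same confidence in batch mode.*

We first record two consequences of the choice of $B$.

**Lemma 1.** *Let $S_t$ count the successes in the first $t$ of a sequence of trials. Suppose trial $i$ succeeds with probability $p_i$ given the past, and let $\Lambda_t=p_1+\dots+p_t$. With probability at least $1-\delta'$, for all $t$,*

$$(1-a)\Lambda_t\le\max(S_t,B),\qquad\text{and}\qquad S_t\le(1+a)\Lambda_t\ \text{ if } S_t\ge B.$$

*Proof.* For $z=1\pm a$, the process $Z_t=z^{S_t}e^{-(z-1)\Lambda_t}$ is a supermartingale, because $1+(z-1)p_i\le e^{(z-1)p_i}$. If the first inequality fails, take $z=1-a$. If the second fails, take $z=1+a$. In either case

$$\ln Z_t\ \ge\ \max(S_t,B)\Big(\ln z-1+\frac1z\Big)\ \ge\ B\int_1^z\frac{x-1}{x^2}\,dx\ \ge\ \frac{Ba^2}{2(1+a)^2}\ \ge\ \ell .$$

By Ville's inequality, each case has probability at most $e^{-\ell}=\delta'/2$. ∎

For a constant rate $p$, the lemma says that the count reaches $B$ at a time $t\le T(p)$ with $|B-pt|\le apt$. This is Theorem 2 of GKPP, with its confidence $1-\delta'$.

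**Lemma 2.** *If $\widehat R$ is the empirical distribution of $j\ge B$ independent samples from a distribution $R$ on a countable set, then $\Pr[\|\widehat R-R\|_\infty\ge a]\le e^{-2a^2j/3}$.*

*Proof.* We have $E\|\widehat R-R\|_\infty^2\le\sum_x\operatorname{Var}\widehat R(x)\le1/j$. Since $a^2j\ge3\ln12>25/4$, this gives $E\|\widehat R-R\|_\infty\le2a/5$. Apply bounded differences with deviation $3a/5$. ∎

*Proof of Theorem 2.* Consider a *guided run* on the same data, which performs no tests. It merges a large candidate $v$ into the safe state $s$ with $\varphi(s)=\varphi(v)$ if there is one, and promotes $v$ otherwise. In this run $\varphi$ respects edges and is injective on safe states. So there are at most $n$ safe states, and at most $r$ candidates are ever created.

The guided run can store suffixes without looking at them. It reads a symbol only when that symbol begins a suffix coming to a safe state. What it reads next is determined by what it has already read. By induction on the number of symbols read, we obtain:

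> (∗) Given everything read so far, the unread remainders of the trajectories are independent. Each has distribution $P_q$, where $q$ is the target state reached by the part already read.

We prove (a)–(d) for the guided run. The proof of (a) also shows that, outside its failure event, the real run is identical.

**(a)** When a candidate $v$ is decided, its suffixes are unread remainders of distinct trajectories. By (∗) they are, conditionally on the past, independent samples from $P_{\varphi(v)}$. Apply Lemma 2 to each of these at most $r$ multisets, and to the first $j$ trajectories for every $j\ge B$. The probability that any of them has $L_\infty$ error at least $a$ is at most

$$\Big(r+1+\frac3{2a^2}\Big)e^{-2\ell}=\Big(r+1+\frac{24}{\mu^2}\Big)\frac{\delta^2\mu^2}{16(r+2)^2}\le\frac{(r+25)\,\delta}{16(r+2)^2}\le\frac\delta4 .$$

Suppose none does. No decision precedes the $B$-th trajectory, so all safe states are large whenever a decision is made. The multiset of any large node $v$ is a union of the multisets just considered, all sampled from $P_{\varphi(v)}$. By convexity, its error is also less than $a$.

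Hence at each decision $\|\widehat D_v-\widehat D_s\|_\infty$ is less than $2a=\mu/2$ if $\varphi(v)=\varphi(s)$, and greater than $\mu-2a=\mu/2$ otherwise. The test would therefore make the guided decision every time, and by induction the two runs coincide. This argument applies in both modes.

**(b)** By (∗), the terms of $\Lambda_v$ are the conditional success probabilities of the trials of $v$. Apply Lemma 1 to each candidate in order of creation, padding finite sequences with trials of probability zero. Since $|D_v|\le B$, except with probability $r\delta'$ we have, for all candidates at all times,

$$\Lambda_v\le\frac B{1-a},\tag{1}$$

and also $B\le(1+a)\Lambda_v$ when $v$ becomes large. These inequalities give both assertions.

**(c)** Take a prefix of probability at least $p$, and delete all cycles from the path preceding its last transition. The probability does not decrease, and at most $n$ transitions remain. Until all of them are learned, the first unlearned one leads to a candidate of rate at least $p$. By (b), this lasts at most $nT(p)$ steps. Once all transitions of the target's graph are learned, $\varphi$ is the required isomorphism, because candidates on edges of probability zero stay empty.

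A trajectory that stays among safe states continues to do so as the graph grows. So the total rate never increases. By (1), its sum over the first $t$ steps is at most $rB/(1-a)$, which gives the last assertion.

**(d)** Call a node *ready* if it is a safe state $s$ with $c(s)\ge m$. By (∗), the successive symbols counted at the safe state representing $q$ are independent draws from $O(q,\cdot)$; if there are only finitely many, extend them by further draws. By bounded differences, except with probability $nk\sum_{j\ge m}e^{-2\alpha^2j}\le nk\,\alpha^{-2}e^{-2\alpha^2m}\le\delta/4$, we have at all times

$$f(s,\sigma)\ge O(\varphi(s),\sigma)-\alpha\qquad\text{for all ready } s \text{ and all }\sigma.\tag{2}$$

Call a step *useful* if its walk meets a node that was not ready when the step began. Such a step adds a suffix to a candidate or raises a count $c(s)$ that was below $m$. **So there are at most $rB+nm$ useful steps in the whole run.**

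Let $u_t$ be the conditional probability, after $t$ steps, that the next step is useful. Ready states stay ready and edges between them never change, so $u_t$ never increases. By Lemma 1, except with probability $\delta'$,

$$t\,u_t\le u_0+\dots+u_{t-1}\le\tfrac43(rB+nm)\qquad\text{for all }t.$$

For $t\ge N$ this gives $u_tL\ln(1/\alpha)\le\varepsilon/2$.

First let $\gamma=\alpha$. At a ready state, (2) gives $\widehat O\ge(1-k\alpha)(f+\alpha)\ge(1-k\alpha)O$. For a new trajectory $x$ drawn from $P$, write $\ln(P(x)/M_t(x))$ as a sum of one term $\ln(O/\widehat O)$ per symbol. Until the walk of $x$ meets a node that is not ready, each term is at most $-\ln(1-k\alpha)\le2k\alpha$. From then on, each term is at most $\ln(1/\alpha)$. By the Markov property, the expected number of these later terms is at most $u_tL$. Therefore

$$\mathrm{KL}(P\|M_t)\le2k\alpha L+u_tL\ln(1/\alpha)\le\varepsilon .$$

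Now let $\gamma\in[0,\alpha]$ be arbitrary. At a ready state, (2) shows that $O$ and $\widehat O$ are within $k\alpha+k\gamma\le2k\alpha$ in total variation. Couple the target and $M_t$ optimally, symbol by symbol, until they first disagree. They emit the same trajectory unless they disagree at a ready state or the walk of the target's trajectory meets a node that is not ready. This has probability at most $2k\alpha L+u_t\le\varepsilon$.

The failure probabilities sum to at most $\delta/4+(r+1)\delta'+\delta/4\le\delta$. ∎

Part (a) contains Theorem 3 of GKPP. Parts (c) and (d) are the conclusions on topology and accuracy that they sketch. Up to logarithmic factors, including $\ln(1/\delta)$, the sample size $N$ is of order

$$\frac{n|\Sigma|L}{\varepsilon\mu^2}+\frac{n|\Sigma|^2L^3}{\varepsilon^3}.$$

The bound that GKPP quote from Clark and Thollard, with the alphabet size suppressed, is of order $n^5L^5\varepsilon^{-2}\max(\mu^{-2},L^4\varepsilon^{-4})$.

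## 6 Illustration

GKPP state the time bound $nT(p)$ informally, in terms of transitions of probability at least $p$. Two examples explain why part (c) takes $p$ to be the probability of a prefix.

First take a chain $q_1,\dots,q_n$ over one letter. State $q_i$ emits the letter with probability $1/4+i/(4n)$ and moves on, with a loop at $q_n$. This machine is $1/(4n)$-distinguishable, and all emission probabilities are at least $1/4$. Yet $q_n$ is reached with probability at most $2^{1-n}$. So the bound is false if $p$ is read as an emission probability.

Next take one state that loops on every letter with equal probability and stops very rarely. Nearly every trajectory uses every transition. But a walk feeds only one candidate, so learning the graph takes at least $|\Sigma|B$ steps. The bound is thus also false if $p$ is read as the probability that a trajectory uses the transition. For that reading, the last assertion of (c) shows that any $t>n|\Sigma|T(p)$ suffices, which this example matches up to a constant factor.

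## 7 Discussion and future work

State merging under a distinguishability assumption was analyzed by Ron et al. (1995) for acyclic machines, and by Clark and Thollard (2004) in general. The closest earlier simplification is that of Palmer and Goldberg (2007), who pass from KL divergence to variation distance. Their sample bound does not depend on $L$, a feature claimed neither by GKPP nor here. Balle et al. (2014) and Baumgartner and Verwer (2026) give PAC analyses of other streaming learners, which use sketches to save memory.

Compared with the proofs of Clark and Thollard and of Palmer and Goldberg, ours saves work in two places. The guided run replaces rounds of fresh samples, and so applies to the algorithm of GKPP with its reuse of data. The count of useful steps replaces the frequency thresholds for states and transitions. It handles missing edges and poorly estimated emissions together, and the KL bound then takes a few lines.

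The individual tools are known. Property (∗) is the principle of deferred decisions. Lemma 1 is a martingale form of the adaptive sampling bound that GKPP trace to Lipton and Naughton (1995). The argument for Lemma 2 is standard; see Waggoner (2015). Using smoothing to turn additive error into a bound on $O/\widehat O$ follows Ron et al. and Clark and Thollard. Counting visits to insufficiently known states is the pigeonhole argument of the reinforcement learning algorithms E³ (Kearns and Singh, 2002) and R-max (Brafman and Tennenholtz, 2002). Ronca et al. (2022) have combined such algorithms with streaming PDFA learners. Our contribution is to assemble these ideas into a direct proof of the full guarantee.

We have not optimized the dependence on $L$ and $\varepsilon$. A variance-sensitive version of (2) is the natural place to look for an improvement.
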